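# From Betting to the Exact Exponent of Online Brownian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use a betting strategy to determine how closely a random walk and a Brownian motion can be coupled when one must be built from the other without looking at the future. If the step has an exponential moment and first differs from a Gaussian in its $m$-th moment, the best almost sure error after $n$ steps is $n^{1/(2+(m-2)2^m)}$, up to logarithmic factors. This is $n^{1/10}$ for a biased coin and $n^{1/34}$ for a fair one, so the Komlós–Major–Tusnády theorem has no online version. The exponent $1/10$ is also attained, and is optimal, for embedding arbitrary martingales with bounded increments in a Brownian motion run at their empirical variance, where Skorokhod's embedding gives $1/4$.

## 1 Online Couplings through a Betting Strategy

An *online coupling* is an algorithm that holds a random seed and reads i.i.d. inputs $x_1,x_2,\dots$ with law $P$, independent of the seed. After reading $x_t$ it outputs $\omega_t$, a measurable function of the seed and of $x_1,\dots,x_t$. The sequence $(\omega_t)$ takes values in a standard Borel space and must have exactly a prescribed law.

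The outputs determine real steps $y_t=y_t(\omega_1,\dots,\omega_t)$, and the goal is to keep $Y_t=\sum_{i\le t}y_i$ close to $X_t=\sum_{i\le t}x_i$. In the basic case, the $\omega_t=y_t$ are i.i.d. with law $Q$. We write $Q_t$ for the prescribed law of $\omega_t$ given the earlier outputs, and $\mathbb E_{t-1}$ for integration against it.

The main results are Theorems 3 and 5. Two lemmas come first. For a power series $A(z)=\sum_j a_jz^j$ with real coefficients, set $\|A\|_*=\sum_j2^{-j}|a_j|$. This norm is submultiplicative. Set also $\hat f(\xi)=\int e^{i\xi u}f(u)\,du$.

**Lemma 1.** *There is a smooth bounded probability density $\phi$ with $\int_{|u|>s}\phi\le Ce^{-c\sqrt s}$ and the following property. If $\|A\|_*<\infty$, then $\phi_A=\sum_j(-1)^ja_j\phi^{(j)}$ is continuous and*
$$|\phi_A-\phi|\le\|A-1\|_*\,\phi .$$
*Its Fourier transform is $A(i\xi)\hat\phi(\xi)$ for $|\xi|\le1/2$, and zero elsewhere. In particular, $\int\phi_A=A(0)$.*

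*Proof.* The entire function
$$k(z)=\prod_{l\ge1}\left(\frac{\sin(z/l^2)}{z/l^2}\right)^2$$
is nonnegative on the real line. We have $|\sin z/z|\le e^{|\Im z|}\min(1,1/|z|)$, and at least $\sqrt{|z|/e}-1$ indices satisfy $|z|/l^2\ge e$. Hence $|k(z)|\le \exp(2+4|\Im z|-\sqrt{|z|})$. Cauchy's estimate on a circle of radius $j$ gives $|k^{(j)}(u)|\le\exp(2+5j-\sqrt{|u|})$ for real $u$.

Let $v(u)=e^{-\sqrt{|u|}/2}$ and $\phi_0=k*v$. Since
$$e^{-\sqrt{|s|}/2}\le v(u-s)/v(u)\le e^{\sqrt{|s|}/2},$$
we get $\phi_0\ge cv$ and $|\phi_0^{(j)}|\le Ce^{5j}v$. So there is $b$ with $|\phi_0^{(j)}|\le b^j\phi_0$ for all $j$. Take $\phi(u)$ proportional to $\phi_0(u/(2b))$. It has the stated tails, and $|\phi^{(j)}|\le2^{-j}\phi$.

Therefore the series for $\phi_A$ converges uniformly and in $L^1$, and it satisfies the stated bound. Moreover, $|\xi|^j|\hat\phi(\xi)|\le2^{-j}$ for all $j$, so $\hat\phi$ vanishes outside $[-1/2,1/2]$. Transforming term by term completes the proof. ∎

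The second lemma turns a sequence of densities into an algorithm.

**Lemma 2.** *For $0\le t\le n$, let $f_t(u)\ge0$ be a measurable function of $(\omega_1,\dots,\omega_t,u)$ with $\int f_t(u)\,du\le1$. Suppose that, for all $u$ and $1\le t\le n$,*
$$\mathbb E_{t-1}[f_t(u-y_t)]\le(f_{t-1}*P)(u).$$
*Then there are an online coupling, a random variable $D_0$, and events $H_0\supset\dots\supset H_n$ such that $D_t=D_0+X_t-Y_t$ satisfies*
$$\Pr(H_t,\ D_t\in du\mid\omega_1,\dots,\omega_t)=f_t(u)\,du .$$

*Proof.* All random draws use fresh parts of the seed. With probability $\int f_0$, declare that $H_0$ holds and draw $D_0$ with density proportional to $f_0$. Otherwise set $D_0=0$.

Assume that the claim, including the law of the outputs, holds at time $t-1$. On $H_{t-1}$, compute $u=D_{t-1}+x_t$ and try to draw $\omega_t$ from the subprobability measure
$$\frac{f_t(u-y_t)}{(f_{t-1}*P)(u)}\,Q_t(d\omega_t),$$
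with $0/0=0$. Let $H_t$ be the event that this draw succeeds. Outside $H_t$, draw $\omega_t$ from the law proportional to $(1-\int f_t)\,Q_t(d\omega_t)$.

Condition on $\omega_1,\dots,\omega_{t-1}$. Since $x_t$ is independent of the past, $u$ has density $f_{t-1}*P$ on $H_{t-1}$. Since $D_t=u-y_t$, the pair $(D_t,\omega_t)$ has law $f_t(s)\,ds\,Q_t(d\omega_t)$ on $H_t$. So the complement of $H_t$ has probability $\mathbb E_{t-1}[1-\int f_t]$, and it contributes $(1-\int f_t)\,Q_t(d\omega_t)$ to the law of $\omega_t$. The two contributions add up to $Q_t$, which proves the claim at time $t$. ∎

Fix an integer $m\ge3$. We will use the following assumption.

**Assumption (A).** There are $K\ge1$ and $o_t=o_t(\omega_1,\dots,\omega_t)\in[0,1]$, $t\ge0$, such that the following holds for all $t\geq1$, outside a null set of histories that we discard:
$$\mathbb E e^{|x_1|/K}\le K,\qquad \mathbb E_{t-1}e^{|y_t|/K}\le K,\qquad \mathbb E_{t-1}y_t=0,\qquad \mathbb E_{t-1}y_t^2\ge1 .$$
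Moreover, $p(w)-\mathbb E_{t-1}e_t(w)$ has a zero of order at least $m$ at $w=0$, where
$$p(w)=\mathbb E e^{wx_1},\qquad e_t(w)=\exp\left(wy_t-\tfrac{w^2}{2}(o_t-o_{t-1})\right).$$

The $o_t$ are needed only for Theorem 3. In the basic case we take $o_t=0$, and the last condition says that $P$ and $Q$ share their first $m-1$ moments. In the rest of this section, constants depend only on $K$ and $m$. Define
$$\gamma_m=\frac1{2+(m-2)2^m},\qquad \bar\gamma_m=\frac1{2+(m-2)2^{m-1}},\qquad R_m(n,\delta)=\min\left\{\left(\frac n{\delta^2}\right)^{\gamma_m},\ n^{\bar\gamma_m}\right\}.$$
Thus $(\gamma_3,\bar\gamma_3)=(1/10,1/6)$ and $(\gamma_4,\bar\gamma_4)=(1/34,1/18)$.

For a small $h>0$ and each complex $z$ with $|z|\le1/2$, we want to place fair bets on the outputs so that
$$\mathrm{Wealth}_t(z)=A_t(z)\prod_{i=1}^t\frac{e_i(hz)}{p(hz)},$$
with $A_t$ close to $1$. Property (i) below says that this wealth is a martingale.

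The idea is that a bet placed on the coefficient of $z^j$ moves the mean of the coefficient of $z^{j+1}$. So we cancel the mismatch in the $m$-th moment by betting on coefficient $m-1$. We control the resulting fluctuations with a quadratically smaller bet on coefficient $m-2$, and so on. This repeated squaring produces the factor $2^m$.

**Theorem 1.** *Assume (A). Let $n\ge1$, $\delta\in(0,1/2]$ and $\ell=\log(4n/\delta)$. Set $1/h=C\ell R_m(n,\delta)$ with $C$ large enough. Then there are power series $A_0=1,A_1,\dots,A_n$, with $A_t$ a function of $\omega_1,\dots,\omega_t$, such that:*

(i) *$\mathbb E_{t-1}[A_t(z)e_t(hz)]=A_{t-1}(z)p(hz)$ for $|z|\le1/2$;*

(ii) *$\|A_t-A_{t-1}\|_*\le\frac1{10}\|A_{t-1}\|_*$;*

(iii) *with probability at least $1-\delta$, for all $t\le n$ we have $\|A_t-1\|_*\le1/4$ and $|A_t(0)-1|\le\delta$.*

*Proof.* We bet on the outcome
$$\eta_t=\frac{\operatorname{sign}(y_t)-\mathbb E_{t-1}\operatorname{sign}(y_t)}{\mathbb E_{t-1}|y_t|}.$$
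It satisfies $\mathbb E_{t-1}\eta_t=0$ and $\mathbb E_{t-1}[\eta_ty_t]=1$. It is bounded by a constant, because $\mathbb E_{t-1}|y_t|\ge(\mathbb E_{t-1}y_t^2)^{3/2}/(\mathbb E_{t-1}y_t^4)^{1/2}$.

Let $q_t(w)=\mathbb E_{t-1}e_t(w)$ and $s_t(w)=\mathbb E_{t-1}[\eta_te_t(w)]$. The functions $p,q_t,s_t$ are analytic and bounded by a constant on $|w|<1/K$. Also, $s_t(0)=0$ and $s_t'(0)=1$. Hence $|s_t(w)/w|\ge1/2$ on a disc of constant radius. On this disc,
$$U_t(w)=\frac{p(w)-q_t(w)}{s_t(w)},\qquad V_t(w)=\frac{w\,q_t(w)}{s_t(w)}$$
are analytic and bounded by a constant. Their Taylor coefficients are real and satisfy $|U_{t,i}|,|V_{t,i}|\le b^{i+1}$ for a constant $b\geq1$. Moreover, $U_{t,i}=0$ for $i<m-1$. We take $C$ so large that $h$ lies in the disc and $bh\le1/2$.

Let $L=(24C_0)^2\ell$, where $C_0\ge1$ is the constant in (2) below and does not depend on $C$. Write $R=R_m(n,\delta)\geq1$, and take $C\ge(24C_0)^2$. Then
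$$h\le 1/R,\qquad Lh^{m-2}\le R^{-(m-2)}\le1. \tag{1}$$
Define
$$\lambda_j=h^{m-2}\quad(j\ge m),\qquad \lambda_j=L\lambda_{j+1}^2=\frac1L\left(Lh^{m-2}\right)^{2^{m-j}}\quad(0\le j<m).$$
This sequence is nondecreasing, and $L\lambda_{j+1}^2\le\lambda_j$ for all $j$.

Let $j_0=0$ if $R=(n/\delta^2)^{\gamma_m}$, and $j_0=1$ otherwise. Set $\rho_j=h^2\lambda_j$ for $j>j_0$, and $\rho_j=0$ for $j\le j_0$. For a series $A$, set $\Lambda A(z)=\sum_j\rho_ja_jz^j$, which has no constant term. The strategy is
$$A_t=A_{t-1}-\Lambda A_{t-1}+\eta_tN_t,\qquad N_t(z)=A_{t-1}(z)\,U_t(hz)+\frac{\Lambda A_{t-1}(z)}{hz}\,V_t(hz).$$
The series $N_t$ is known before round $t$.

For (i), with $p,q_t,s_t,e_t$ evaluated at $hz$, we have
$$\mathbb E_{t-1}[A_te_t]=(A_{t-1}-\Lambda A_{t-1})q_t+N_ts_t=A_{t-1}p .$$
Property (ii) follows, for $C$ large, from
$$\|U_t(h\,\cdot)\|_*\le2b^mh^{m-1},\quad \|V_t(h\,\cdot)\|_*\le2b,\quad \|\Lambda A\|_*\le h^2\|A\|_*,\quad \left\|\frac{\Lambda A}{hz}\right\|_*\le2h\|A\|_* .$$

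For (iii), let $a_{t,j}$ and $\bar a_{t,j}$ be the coefficients of $A_t$ and $A_t-1$. Let $\|\cdot\|_\ell$ be the $L^\ell$ norm, and note that $\ell>2$. We prove by induction on $t\le n$ that
$$\|\bar a_{t,j}\|_\ell\le1/24\ \text{ for all } j,\qquad \|\bar a_{t,0}\|_\ell\le\delta/24 .$$
Assume this at all times before $t$, so that $\|a_{t-1,j}\|_\ell\le2$. The $j$-th coefficient of $N_t$ is
$$N_{t,j}=\sum_{i=m-1}^{j}U_{t,i}h^ia_{t-1,j-i}+\frac1h\sum_{i=0}^{j}V_{t,i}h^i\rho_{j+1-i}\,a_{t-1,j+1-i}.$$
The first sum is empty unless $j\ge m-1$, and in that case $h^{m-1}=h\lambda_{j+1}$. In the second sum, $\rho_{j+1-i}\le h^2\lambda_{j+1}$. Summing the geometric series, we obtain
$$\|\eta_tN_{t,j}\|_\ell\le C_0h\lambda_{j+1}. \tag{2}$$

We now use an inequality of Rio (2009): if $\ell>2$ and $\mathbb E[Z\mid W]=0$, then $\|W+Z\|_\ell^2\le\|W\|_\ell^2+(\ell-1)\|Z\|_\ell^2$. Applied to $\bar a_{t,j}=(1-\rho_j)\bar a_{t-1,j}+\eta_tN_{t,j}$, it gives
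$$\|\bar a_{t,j}\|_\ell^2\le(1-\rho_j)\|\bar a_{t-1,j}\|_\ell^2+24^{-2}h^2\lambda_j .$$
For $j>j_0$ we have $h^2\lambda_j=\rho_j$, so the bound $1/24$ is preserved. For $j=j_0$, summing over time and using (1),
$$24^2\,\|\bar a_{t,j_0}\|_\ell^2\le nh^2\lambda_{j_0}\le nR^{-2-(m-2)2^{m-j_0}} .$$
The right side equals $\delta^2$ if $j_0=0$, and $1$ if $j_0=1$. In the latter case $N_{t,0}=0$, so $\bar a_{t,0}=0$. This completes the induction.

By Minkowski's inequality, $\|A_t-1\|_*$ has $L^\ell$ norm at most $1/12$. By Markov's inequality, each of the two bounds in (iii) fails at a given time with probability at most $3^{-\ell}\le\delta/(4n)$. A union bound finishes the proof. ∎

Next we mix these wealths over imaginary $z=i\xi$, with weight $\hat\phi(\xi)$. The mixture becomes the conditional density of the coupling error.

**Theorem 2.** *Assume (A), and let $\delta\in(0,1/2]$.*

(a) *For every $n$, there is an online coupling such that, with probability at least $1-\delta$,*
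$$\max_{t\le n}|X_t-Y_t|\le CR_m(n,\delta)\log^3(4n/\delta).$$

(b) *There is an online coupling such that, with probability at least $1-\delta$, for all $t\ge1$,*
$$|X_t-Y_t|\le CR_m(t,\delta)\log^4(4t/\delta).$$
*The same coupling satisfies $|X_t-Y_t|=O(t^{\gamma_m}\log^4t)$ almost surely.*

*Proof.* (a) Take $h$ and $A_t$ from Theorem 1, and set
$$\tilde A_t(z)=A_t(z)e^{-o_th^2z^2/2},\qquad \mu_t(u)=h\,\phi_{\tilde A_t}(hu).$$
Property (i) says that $\mathbb E_{t-1}[\tilde A_t(z)e^{hzy_t}]=\tilde A_{t-1}(z)p(hz)$. Taking $z=i\xi$ and using Lemma 1, we see that the two sides of
$$\mathbb E_{t-1}[\mu_t(u-y_t)]=(\mu_{t-1}*P)(u) \tag{3}$$
have the same Fourier transform. By (ii), $\|\tilde A_t\|_*$ is bounded by a deterministic number. So both sides are continuous and integrable, and (3) holds for all $u$.

Let $\chi_t$ be the indicator that the two bounds in (iii) hold at all times up to $t$. If $\chi_{t-1}=1$, then (ii) gives $\|A_t-1\|_*\le3/8$ for every value of $\omega_t$. Also, $\|e^{-o_th^2z^2/2}-1\|_*\le e^{h^2/8}-1\le1/10$. Hence $\|\tilde A_t-1\|_*<1$, and Lemma 1 gives
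$$0\le\mu_t(u)\le2h\phi(hu). \tag{4}$$
This also holds for $t=0$.

Set $f_t=\chi_t\mu_t/(1+\delta)$. Then $\int f_t=\chi_tA_t(0)/(1+\delta)\le1$. By (4), $f_t\le\chi_{t-1}\mu_t/(1+\delta)$, so (3) gives the hypothesis of Lemma 2. The resulting coupling satisfies
$$\Pr(H_n)=\mathbb E\int f_n\ge\frac{(1-\delta)^2}{1+\delta}\ge1-3\delta .$$
Moreover, when $s$ is a large constant multiple of $\ell^2$,
$$\Pr(H_t,\ |D_t|>s/h)\le2\int_{|u|>s}\phi\le\frac{\delta}{n+1}.$$
So, with probability at least $1-4\delta$, we have $|X_t-Y_t|=|D_t-D_0|\le2s/h$ for all $t\le n$. Replace $\delta$ by $\delta/4$.

(b) For $k\ge0$, restart the algorithm of (a) on the rounds $2^k\le t<2^{k+1}$, with confidence parameter $\delta_k=\delta/((k+1)(k+2))$. As prescribed law, use the conditional law given the earlier outputs, which still satisfies (A). We have $\sum_k\delta_k=\delta$ and, for $2^k\le t$,
$$R_m(2^k,\delta_k)\le C(k+1)(2^k/t)^{\gamma_m}R_m(t,\delta).$$
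Adding the errors of the epochs gives the uniform bound. By the Borel–Cantelli lemma only finitely many epochs fail, which gives the almost sure bound. ∎

We can now embed any martingale with bounded increments in a Brownian motion, using its empirical variance as the clock.

**Theorem 3.** *Let $g_1,g_2,\dots$ be a martingale difference sequence with $|g_t|\le1$ and $S_t=\sum_{i\le t}g_i^2\to\infty$ almost surely. Set $m=3$. If all the conditional third moments of the $g_t$ vanish, we may set $m=4$. Let $B$ be a standard Brownian motion, and let $\mathcal G_s$ be generated by $B$ up to time $s$ and an independent seed.*

*For every $\delta\in(0,1/2]$, there is a copy of $(g_t)$ such that each $S_t$ is a $(\mathcal G_s)$-stopping time, $g_t$ is $\mathcal G_{S_t}$-measurable, and with probability at least $1-\delta$, for all $t$,*
$$\left|\sum_{i=1}^tg_i-B(S_t)\right|\le C\,R_m(1+S_t,\delta)\,\log^4\frac{4(1+S_t)}{\delta},$$
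*where $C$ is universal. Moreover, the left side is $O(S_t^{\gamma_m}\log^4S_t)$ almost surely.*

*Proof.* Let $\tau_k=\min\{t\ge0:S_t\ge2k\}$ and $o_k=S_{\tau_k}-2k\in[0,1)$. Let $\omega_k$ be the list of the outcomes in the block $\tau_{k-1}<t\le\tau_k$, and let $y_k$ be their sum. The sum of their squares is $\sigma_k=2+o_k-o_{k-1}\in(1,3)$. We check (A) with $P=N(0,2)$, so that $p(w)=e^{w^2}$.

Condition on the earlier blocks. Let $G$, $S$, $T$ be the running sums of $g_i$, $g_i^2$, $g_i^3$ within block $k$. Betting the constant fraction $\pm1/2$ gives the wealth
$$\prod(1\pm g_i/2)\ge\exp(\pm G/2-S/4).$$
By Doob's inequality, the maximum of $|G|$ over the block exceeds $u$ with probability at most $2e^{3/4-u/2}$. This gives the exponential moment in (A), and it justifies optional stopping below.

The processes $G$, $G^2-S$ and $G^3-3GS+2T$ are martingales, since their increments are $g$, $2Gg$ and $3(G^2-S)g$. Hence $\mathbb E_{k-1}y_k=0$ and $\mathbb E_{k-1}y_k^2=\mathbb E_{k-1}\sigma_k\ge1$. If the conditional third moments vanish, then $T$ is a bounded martingale, and also $\mathbb E_{k-1}[y_k^3-3y_k\sigma_k]=0$. Assumption (A) now follows from
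$$\frac{e_k(w)}{p(w)}=e^{wy_k-w^2\sigma_k/2}=1+wy_k+\frac{w^2}2(y_k^2-\sigma_k)+\frac{w^3}6(y_k^3-3y_k\sigma_k)+\cdots .$$

Apply Theorem 2(b) with $\delta/2$. Draw $x_1$ from the seed, and take $x_k=B(2k-2)-B(2k-4)$ for $k\ge2$. Then block $k$ is $\mathcal G_{2k-2}$-measurable. Every round $t$ in this block has $2k-2\le S_t<2k+1$. This gives the two measurability claims, and also $k\le1+S_t$. For such a round,
$$\left|\sum_{i\le t}g_i-B(S_t)\right|\le|Y_k-X_k|+|x_1|+\left|\sum_{t<i\le\tau_k}g_i\right|+\max_{0\le s\le3}|B(2k-2+s)-B(2k-2)| .$$
The last three terms, maximized over the block, have exponential tails uniformly in $k$. So they are at most $C\log(4k/\delta)$ for all $k$ with probability at least $1-\delta/2$, and they are $O(\log k)$ almost surely. ∎

## 2 Matching Lower Bound through Conditional Moments

We now show that every online coupling is subject to the same repeated squaring. In this section, constants may depend on $P$, $Q$ and the parameter $\theta$ below.

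**Theorem 4.** *Let $P$ and $Q$ have mean $0$, variance $1$ and finite moments of all orders. Suppose that their moments first differ at order $m$. Let $(x_t)$ be i.i.d. with law $P$ and $(y_t)$ i.i.d. with law $Q$, with each $x_t$ independent of $(x_s,y_s)_{s<t}$. Fix $\theta\in[1/2,1)$. For $n,r\ge1$, set $\delta=\Pr(\max_{t\le n}|X_t-Y_t|>r)$. Then*
$$(1-\delta)^{2^{m-1}}\le C\left(\frac{r^{1/\bar\gamma_m}}{n}+\delta^\theta\sqrt{\frac{r^{1/\gamma_m}}{n}}\right).$$

*Proof.* We may assume that $r^2\le n$, since otherwise the claim is trivial. Let $k=\lceil r^2\rceil$ and $T=\lfloor n/k\rfloor\ge n/(4r^2)$. For $i\le T$, define
$$\bar x_i=\frac{X_{ik}-X_{(i-1)k}}{\sqrt k},\qquad \bar y_i=\frac{Y_{ik}-Y_{(i-1)k}}{\sqrt k},\qquad D_i=\frac{X_{ik}-Y_{ik}}{\sqrt k}.$$
By additivity of cumulants, each moment of $\bar x_i$ and $\bar y_i$ is bounded uniformly in $k$. Their first $m-1$ moments agree, and
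$$\kappa:=\mathbb E\bar x_i^m-\mathbb E\bar y_i^m=k^{1-m/2}(\mathbb Ex_1^m-\mathbb Ey_1^m).$$
In particular, $|\kappa|\ge c\,r^{-(m-2)}$.

Let $\chi_i$ be the indicator that $|X_t-Y_t|\le r$ for all $t\le ik$. In this proof, $\mathbb E_i$ denotes conditional expectation given $\bar y_1,\dots,\bar y_i$. Define
$$a_{i,j}=\mathbb E_i[\chi_iD_i^j]\in[-1,1],\qquad \Delta_{i,j}=a_{i,j}-a_{i-1,j},\qquad v_j=\frac1T\sum_{i=1}^T\mathbb E\Delta_{i,j}^2 .$$
Since $D_{i-1}+\bar x_i=D_i+\bar y_i$, we have
$$\chi_{i-1}(D_{i-1}+\bar x_i)^j=\chi_i(D_i+\bar y_i)^j+\zeta_{i,j},\qquad \zeta_{i,j}=(\chi_{i-1}-\chi_i)(D_{i-1}+\bar x_i)^j .$$

Expand the two powers and apply $\mathbb E_{i-1}$. Since $\bar x_i$ is independent of all the earlier blocks, the left side becomes $\sum_l\binom jl a_{i-1,l}\,\mathbb E\bar x_i^{j-l}$. This is the only use of the online property. The first term on the right becomes $\sum_l\binom jl\mathbb E_{i-1}[a_{i,l}\bar y_i^{j-l}]$. Comparing the moments, for $1\le j\le m$ we obtain
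$$\mathbb E_{i-1}\Delta_{i,j}=\mathbf 1\{j=m\}\,\kappa\,a_{i-1,0}-\mathbb E_{i-1}Z_{i,j},\qquad Z_{i,j}=\zeta_{i,j}+\sum_{l=0}^{j-1}\binom jl\Delta_{i,l}\,\bar y_i^{j-l}. \tag{5}$$

We first bound $\zeta_{i,j}$ and the term $l=0$. We have
$$\sum_i|\zeta_{i,j}|\le(1-\chi_T)\Big(\sum_i(1+|\bar x_i|)^{2j}\Big)^{1/2},\qquad \sum_i|\Delta_{i,0}\bar y_i^j|\le\Big(\sum_i\Delta_{i,0}^2\Big)^{1/2}\Big(\sum_i\bar y_i^{2j}\Big)^{1/2}.$$
In both products, the second factor has $L^{1/(1-\theta)}$ norm at most $C\sqrt T$, by Minkowski's inequality.

The first factor has $L^{1/\theta}$ norm at most $C\delta^\theta$. This is clear for $1-\chi_T$. For the other, $1-a_{i,0}$ is a submartingale with values in $[0,1]$ and mean at most $\delta$. By Burkholder (1973, Section 3), for $1<s<\infty$ the $L^s$ norm of the square function of a nonnegative submartingale is at most $C_s$ times the $L^s$ norm of its last value. This gives the claimed bound.

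Set $\varepsilon=1/T+\delta^\theta/\sqrt T\le2$. Using Hölder's inequality for these two products and the Cauchy–Schwarz inequality for the remaining terms, we get
$$\frac1T\sum_i\mathbb E|Z_{i,j}|\le C\Big(\varepsilon+\sum_{l=1}^{j-1}\sqrt{v_l}\Big). \tag{6}$$

For $1\le j<m$, the identity $\sum_i\Delta_{i,j}^2=a_{T,j}^2-2\sum_ia_{i-1,j}\Delta_{i,j}$, together with (5) and (6), gives
$$v_j\le C\Big(\varepsilon+\sum_{l=1}^{j-1}\sqrt{v_l}\Big).$$
By induction, $v_j\le C\varepsilon^{2^{1-j}}$ for $1\le j<m$.

Finally, take expectations in (5) with $j=m$ and average over $i$. The left side telescopes, and $\mathbb Ea_{i-1,0}\ge1-\delta$. Hence
$$|\kappa|(1-\delta)\le\frac1T+\frac1T\sum_i\mathbb E|Z_{i,m}|\le C\varepsilon^{2^{1-m}} .$$
Raising this to the power $2^{m-1}$ gives
$$(1-\delta)^{2^{m-1}}\le C\,r^{(m-2)2^{m-1}}\left(\frac{r^2}{n}+\frac{\delta^\theta r}{\sqrt n}\right),$$
which is the claim. ∎

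The two bounds meet. In the next theorem, either law may be the Gaussian one.

**Theorem 5.** *Let $P\ne Q$ have mean $0$, variance $1$ and a moment generating function that is finite near zero. Let $m$ be the first order at which their moments differ. Consider online couplings that turn i.i.d. inputs with law $P$ into i.i.d. outputs with law $Q$. Let $r^*(n,\delta)$ be the infimum of the $r$ for which one of them has $\Pr(\max_{t\le n}|X_t-Y_t|>r)\le\delta$.*

(a) *For every $\varepsilon>0$, there are $c,C,n_0$ such that, for all $n\ge n_0$ and $\delta\in(0,1/2]$,*
$$c\,\delta^\varepsilon R_m(n,\delta)\le r^*(n,\delta)\le C\,R_m(n,\delta)\log^3(4n/\delta).$$

(b) *Some online coupling has $|X_t-Y_t|=O(t^{\gamma_m}\log^4t)$ almost surely. Every online coupling has*
$$\limsup_{t\to\infty}\frac{|X_t-Y_t|}{t^{\gamma_m}}>0\quad\text{almost surely.}$$

(c) *For $m=3$ and for $m=4$, there is a martingale as in Theorem 3 for which every embedding of the kind described there obeys the lower bounds in (a) and (b), with time measured by $S_t$.*

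*Proof.* The upper bounds are Theorem 2 with $o_t=0$.

(a) Suppose that a coupling has failure probability at most $\delta\le1/2$ at level $r$. By Theorem 4,
$$\max(r,1)\ge c\min\{n^{\bar\gamma_m},(n/\delta^{2\theta})^{\gamma_m}\}.$$
For $n\ge n_0$ the right side exceeds $1$, so it is a lower bound for $r$. Take $\theta$ close to $1$.

(b) Fix $\alpha>0$. On the event that the limit superior is zero, $\max_{t\le n}|X_t-Y_t|\le\alpha n^{\gamma_m}$ for all large $n$. Apply Theorem 4 with $r=\alpha n^{\gamma_m}$, and recall that $\gamma_m<\bar\gamma_m$. By Fatou's lemma, the probability $\pi$ of this event satisfies $\pi^{2^{m-1}}\le C\alpha^{1/(2\gamma_m)}$. Let $\alpha\to0$.

(c) For $m=4$, take fair $\pm1$ coins, each forming one block. For $m=3$, repeat the following block independently. Its first outcome is $1$ with probability $1/3$ and $-1/2$ with probability $2/3$. In the second case, three fair $\pm1/2$ outcomes follow. The sum of this block has mean $0$, variance $1$ and third moment $-1/2$.

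In both examples, each block increases $S_t$ by exactly $1$. So, in any embedding, the sum $y_k$ of block $k$ is $\mathcal G_k$-measurable, while $x_k=B(k)-B(k-1)$ is independent of $\mathcal G_{k-1}$. Hence Theorem 4 applies, and so do the arguments for (a) and (b). ∎

Unlike anticipating couplings, online couplings carry stopping rules from one process to the other. Let $F:[0,1]\times C[0,1]\to\mathbb R$ be a path-dependent payoff with
$$|F(s,f)-F(s',f')|\le|s-s'|^{1/2}+\sup_u|f(u\wedge s)-f'(u\wedge s')| .$$
Let $\mathcal V=\sup_\tau\mathbb EF(\tau,B)$, over the Brownian stopping times $\tau\le1$. Let $\mathcal V_n(P)=\sup_\tau\mathbb EF(\tau/n,X^{(n)})$, over the stopping times $\tau\le n$ of the walk, where $X^{(n)}$ linearly interpolates the points $(t/n,X_t/\sqrt n)$.

**Corollary.** *Let $P$ and $Q=N(0,1)$ be as in Theorem 5. Then*
$$|\mathcal V_n(P)-\mathcal V|\le Cn^{\bar\gamma_m-1/2}\log^3(4n).$$
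*For the fair coin, the power of $n$ is $-4/9$.*

*Proof.* Apply Theorem 2(a) with $\delta=1/(2n)$. On the failure event, use the inequalities of Cauchy–Schwarz and Doob. This gives $\mathbb E\max_{t\le n}|X_t-Y_t|\le Cn^{\bar\gamma_m}\log^3(4n)$.

Once the seed is fixed, a stopping time of the outputs is a stopping time of the inputs. Hence $\mathcal V_n(Q)-\mathcal V_n(P)$ is at most the stated bound. Exchanging $P$ and $Q$ bounds the opposite difference.

It remains to compare $\mathcal V_n(Q)$ with $\mathcal V$. Realize the Gaussian walk by sampling $B$ at the multiples of $1/n$. Its stopping times are then Brownian stopping times. Conversely, a Brownian stopping time rounded up to the grid is a stopping time of the walk, once the independent bridges are fixed. By the modulus of continuity of $B$, rounding and interpolating change the expected payoff by at most $C\sqrt{\log(4n)/n}$. ∎

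## 3 History of the Problem and Sources of the Ideas

The starting point was the report of Orabona (2026), which builds on Rakhlin and Sridharan (2017). It bounds the wealth of constant-fraction bets from below in terms of $\sum g_i$ and $S_t$, mixes over the fraction, and obtains one Brownian property, the upper law of the iterated logarithm. This suggested asking how much of the Brownian path an online procedure can reproduce. For continuous price paths, Vovk (2012) had obtained the full Dubins–Schwarz theorem by betting.

Strassen (1967) used Skorokhod's embedding to approximate walks and martingales with exponent $1/4$, and Kiefer (1969) showed that this scheme cannot do better. The block construction of Csörgő and Révész (1975) reaches $1/6$ for suitable laws with vanishing third moment, and a delay of one block makes it online. Komlós, Major and Tusnády (1975) obtained the error $O(\log n)$, but their construction fixes the long sums first, so it uses the future. The extensions of Berkes, Liu and Wu (2014) and of Bashtova and Shashkin (2020) rest on couplings of that kind.

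For stopping problems, Kifer (2006) used Skorokhod's embedding and obtained the rate $n^{-1/4}\log^{3/4}n$. His Lipschitz path-dependent payoffs are closely related to those of the Corollary, and he also covers two-player games. I am not aware of earlier work that identifies the optimal exponent for online couplings.

Online couplings are called causal transport plans in optimal transport (Lassalle, 2018). Lemma 2 combines the intertwining construction of Diaconis and Fill (1990) with the residual step of a maximal coupling. The infinite product in Lemma 1 is a classical device, see Ingham (1934).

Two questions are not settled here. The first is the gap left by the logarithmic factors and by $\delta^\varepsilon$. The second concerns direction: Theorem 5 covers both directions for random walks, while for general martingales Theorem 3 only builds the martingale from the Brownian motion.
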